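# Sharp Thresholds for Linear Programming in the Balanced Stochastic Block Model with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sima, Zhao and Huang showed that a semidefinite program attains the exact recovery threshold of the balanced binary symmetric stochastic block model with $\gamma\log n$ i.i.d. samples per node. We determine how many linear inequalities are needed to replace their semidefinite constraint. We consider all linear programming relaxations of maximum likelihood whose feasible region does not depend on the data, and require the true labels to be optimal without rounding. The two sample distributions are fixed and positive on a finite alphabet. Apart from two explicit boundaries, the recoverable region splits into three phases, where the smallest size is $O(n^2)$, $n^{\Theta(\log n/\log\log n)}$ and $\exp(n^{\Theta(1/\log\log n)})$. The quasi-polynomial phase occurs only when the two Kullback–Leibler divergences between the sample distributions differ.**

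## I. Introduction

In the binary symmetric stochastic block model (SBM) with logarithmic degrees, exact recovery has a sharp threshold [2], [3], which a semidefinite program (SDP) attains [4]. Data observed at the nodes shift this threshold [5], [6]. Sima, Zhao and Huang [1] studied the balanced model with $\gamma\log n$ samples per node. They proved that, with high probability, the true labels give the unique optimum of an SDP when a Chernoff information $I_+$ exceeds 1, and that no method succeeds when $I_+<1$. Later work gives optimal spectral algorithms [7] and thresholds for more general node data [8].

The threshold of [1] cannot be improved, but one may hope to simplify the relaxation to a small linear program (LP). Without samples, Del Pia, Khajavirad and Kunisky [9] showed that the metric LP fails at logarithmic degree. The scaling of [1] reopens the question, because the samples and the edges now both contribute order $n\log n$ to the log likelihood.

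For cut problems on sparse random graphs, lower and upper bounds are known for the Sherali–Adams hierarchy [10]–[12]. The bounds of [14], [15] cover arbitrary LPs in the sense of Yannakakis [13], but concern worst-case instances. Brown-Cohen and Raghavendra [16] obtain average-case bounds for predicates supporting a pairwise uniform distribution, which excludes cuts.

In this paper we find the sharp threshold above which a polynomial-size LP, with data-independent constraints and no rounding, can replace the SDP of [1]. A second sharp threshold separates quasi-polynomial from much larger size. Our main contribution concerns the phase between them, where the optimal size is $n^{\Theta(\log n/\log\log n)}$. The obstruction there is a fractional solution that trades a few unreliable nodes of one community against a small, apparently isolated set in the other.

The lower bounds use the outline of [16], with the decomposition of [17] applied to permutations as in [18]. Their new ingredients are local distributions for sets of polynomially small density, and a lifting lemma that works at such densities. The quasi-polynomial LP draws on walk counting [19], hashing for Hamming distance [20] and Nisan–Wigderson designs [21]. Hashing was used to build LPs in [22]. In the third phase we adapt the Gaussian construction of [10] and the squaring argument of [11], [12].

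Section II sets up the model. Section III states the thresholds and proves the lower bounds, and Section IV constructs the LPs. Section V gives an example, and Section VI concludes.

## II. Preliminaries

Fix $a>b>0$, $\gamma>0$ and distinct positive distributions $P_0,P_1$ on a finite alphabet. For even $n$, the label vector $Y$ is uniform on $\mathcal B=\{x\in\{\pm1\}^n:\sum_ix_i=0\}$. Let $S_0$ and $S_1$ be the nodes with labels $1$ and $-1$. Given $Y$, all edges and samples are independent. An edge has probability $p=a\log n/n$ inside a community and $q=b\log n/n$ across. Each $i\in S_c$ has $\lfloor\gamma\log n\rfloor$ samples $X^i_j$ from $P_c$.

Write $E=E_{\rm in}\cup E_{\rm out}$ for the edges inside and across communities, and $d_i^{\rm in},d_i^{\rm out}$ for the corresponding degrees. Let $A$ be the adjacency matrix and $\bar A=\mathbb E[A\mid Y]$. Put
$$\ell_i=\sum_j\log\frac{P_0(X_j^i)}{P_1(X_j^i)},\qquad \tau_n=\log\frac{p(1-q)}{q(1-p)},\qquad \tau=\lim\tau_n=\log\frac ab .$$
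Up to an additive constant, the log likelihood of $x\in\mathcal B$ is
$$F(x)=\frac12\sum_i\ell_ix_i-\frac{\tau_n}2\sum_{ij\in E}(1-x_ix_j).\tag{1}$$

**Definition 1** (LP relaxation). *An LP relaxation of size $R$ is a system of $R$ linear inequalities and any number of linear equations in variables $v_i,V_{ij}$ and any number of auxiliary variables. For every $x\in\mathcal B$ it has a solution with $(v,V)=(x,xx^T)$. The system may depend on the model parameters, but not on the data. The objective is (1), with $v_i,V_{ij}$ in place of $x_i,x_ix_j$. The LP is* tight *if $(Y,YY^T)$ is optimal. It* achieves exact recovery *if, with probability $1-o(1)$, this is the only optimal $(v,V)$.*

Let $u_i=(1-Y_ix_i)/2$ indicate that $x$ is wrong at $i$, and let $|u|=\sum_iu_i$. On $\mathcal B$ we have $\sum_{i\in S_c}u_i=|u|/2$. Define
$$g_i=Y_i\ell_i-\tau_nd_i^{\rm out},\qquad M_i=g_i+\tau_nd_i^{\rm in}.$$
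The loss $\Phi(x)=F(Y)-F(x)$ satisfies
$$\Phi=\sum_iM_iu_i-\tau_n\sum_{i,j}A_{ij}Y_iY_ju_iu_j,\tag{2}$$
$$\Phi=\sum_ig_iu_i+\tau_n\sum_{ij\in E_{\rm in}}(u_i-u_j)^2+2\tau_n\sum_{ij\in E_{\rm out}}u_iu_j.\tag{3}$$

For $c\in\{0,1\}$ let
$$\Lambda_c(\lambda)=\gamma\log\sum_tP_c(t)^{1-\lambda}P_{1-c}(t)^\lambda+\frac{a^{1-\lambda}b^\lambda+a^\lambda b^{1-\lambda}-a-b}2 .$$
The quantity in [1] is $I_+=-\min_{0\le\lambda\le1}\Lambda_0(\lambda)$. Our thresholds use
$$\theta_c=\sup_{\lambda>0}\frac{-1-\Lambda_c(\lambda)}\lambda,\qquad \kappa_c=\gamma D_{\rm KL}(P_c\|P_{1-c})-\frac b2\log\frac ab,$$
$$\chi=\min(\theta_0,\kappa_0)+\min(\theta_1,\kappa_1).$$
The functions $\Lambda_c$ are convex, vanish at 0 and 1, and satisfy $\Lambda_1(\lambda)=\Lambda_0(1-\lambda)$. Hence $\theta_c>0$ if and only if $I_+>1$.

**Lemma 1.** *There is a constant $C$ such that, for every $\epsilon>0$ and some $\eta=\eta(\epsilon)\in(0,1)$, the following hold with probability $1-o(1)$. Here $d=C\log n$.*

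*(a) All $|g_i|$ and all absolute row sums of $A$ and $A-\bar A$ are at most $d$, and $\|A-\bar A\|\le C\sqrt{\log n}$.*

*(b) Every $i\in S_c$ has $M_i\ge(\theta_c-\epsilon)\log n$. At least $n^\eta$ of these nodes have $M_i\le(\theta_c+\epsilon)\log n$.*

*(c) All but $n^{1-\eta}$ nodes are* typical*: for $i\in S_c$, the ratios $g_i/\log n$ and $M_i/\log n$ are within $\epsilon$ of $\kappa_c$ and $\kappa_c+a\tau/2$.*

*(d) At most $\sqrt n$ cycles have length at most $\log n/(3\log\log n)$.*

*Proof.* The norm bound is [23, Theorem 5.2]. The rest of (a), and (c), follow from Chernoff's and Markov's inequalities. For (d), the expected number of $k$-cycles is at most $(a\log n)^k$.

For $i\in S_c$ we have $\mathbb Ee^{-\lambda M_i}=n^{\Lambda_c(\lambda)+o(1)}$. Chernoff's bound and a union bound give the first half of (b).

The convex rate function $\Lambda^*(t)=\sup_\lambda(-\lambda t-\Lambda_c(\lambda))$ is at most 1 at $\theta_c$ and vanishes at $-\Lambda_c'(0)\ge\theta_c$. So its infimum over $t<\theta_c+\epsilon/2$ is below $1-3\eta$ for small $\eta$. Fix $\lceil n^{1-\eta}\rceil$ nodes of $S_c$ and omit the edges among them. Their $M_i$ become independent, keep the same $\Lambda_c$, and with high probability all change by $O(1)$. By the Gärtner–Ellis theorem [24], each is below $(\theta_c+\epsilon/2)\log n$ with probability at least $n^{-1+3\eta}$. The number of such nodes is binomial with mean at least $n^{2\eta}$. □

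## III. Sharp Thresholds for LP Relaxations

**Theorem 1.** *In the model of Section II, suppose $I_+>1$. There are constants $c_1,c_2>0$, depending on the model parameters, such that the following hold.*

*(i) If $\chi>0$, an LP relaxation of size $O(n^2)$ achieves exact recovery.*

*(ii) If $\chi<0<\kappa_0+\kappa_1$, an LP relaxation of size at most $n^{c_2\log n/\log\log n}$ achieves exact recovery. Every LP relaxation of size at most $n^{c_1\log n/\log\log n}$ is tight with probability $o(1)$.*

*(iii) If $\kappa_0+\kappa_1<0$, the same two statements hold with sizes $\exp(n^{c_2/\log\log n})$ and $\exp(n^{c_1/\log\log n})$.*

**Remark 1.** *In units of $\log n$, the cheapest flip of one node of $S_c$ costs $\theta_c$, while flipping all of $S_c$ costs $\kappa_c$ per node. A small LP pays the lower price in each community, and balance forces equally many flips on the two sides. If the two divergences are equal, phase (ii) is empty and the threshold is $2\gamma D_{\rm KL}(P_0\|P_1)=b\log(a/b)$.*

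The lower bounds rest on two lemmas. Fix $\eta\in(0,1)$ and let $N$ be large. For integers $s$ and $D$, set
$$N^\eta\le s\le N/2,\qquad \rho=s/N,\qquad r=s^{\eta/200},\qquad 2\le D\le r.$$
Let $\mathcal Z=\{z\in\{0,1\}^N:\sum_iz_i=s\}$. A permutation $\pi$ acts on functions on this slice by $z_i\mapsto z_{\pi(i)}$. For a *pattern* $\omega\in\{0,1\}^I$, let $1_\omega$ indicate $z_I=\omega$.

A linear functional $\mathcal L$ on the functions of degree at most $D$ on $\mathcal Z$ is *diffuse* if $\mathcal L1=1$ and, whenever $|I|+k\le D$,
$$\sum_{T\subseteq I^c,\ |T|=k}\Big|\mathcal L\Big(1_\omega\prod_{i\in T}(z_i-\rho)\Big)\Big|\le(r\sqrt s)^k\,\mathcal L(1_\omega).\tag{4}$$
The case $k=0$ is the Sherali–Adams condition $\mathcal L(1_\omega)\ge0$.

**Lemma 2.** *Let $\mathcal L$ be diffuse of degree $D$, and let $\Psi$ have degree at most $D$ with $\mathcal L\Psi\le-1$. Fix $R$ nonnegative functions on $\mathcal Z$. The fraction of permutations $\pi$ for which $\pi\Psi$ is a nonnegative combination of them is at most $2NR\,r^{-\eta D/16}\max|\Psi|$.*

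**Lemma 3.** *Fix $\epsilon\in(0,1)$ and let $L=\lfloor\eta^2\log N/(1000\log\log N)\rfloor$. Let $G$ be a graph on $[N]$ with degrees at most $d=O(\log N)$ and girth greater than $2L+1$. There is a diffuse $\mathcal L$ of degree $D=\Omega(L)$ with*
$$\mathcal Lz_i=\rho\ \text{ for all }i,\qquad\sum_{ij\in E(G)}\mathcal L(z_i-z_j)^2\le\epsilon sd .$$
*If $s=N/2$, one can take $D=e^{\Omega(L)}$.*

### A. Proof of Theorem 1

The upper bounds are proved in Section IV. For the lower bounds, fix an LP of size $R$ and a feasible point above each $x\in\mathcal B$. The slacks at these points, together with the constant 1, are $R+1$ nonnegative functions on $\mathcal B$. By Farkas' lemma, if the LP is tight then $\Phi$ is a nonnegative combination of them [13].

Fix a small $\epsilon$ and an instance satisfying Lemma 1. We apply Lemma 3 after deleting one edge from each short cycle. Restoring these edges adds at most $2\rho\sqrt n=o(s)$ to the sum in that lemma.

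In case (iii), take $N=n$, $s=n/2$ and $z_i=(1+x_i)/2$. Then $\mathcal Lx_i=0$, so (1) gives
$$\mathcal L\Phi=\frac12\sum_ig_i+\tau_n\sum_{ij\in E}\mathcal L(z_i-z_j)^2\le\big(\kappa_0+\kappa_1+O(\epsilon)\big)\frac{n\log n}4 .$$

In case (ii), both $\theta_0+\theta_1$ and $\kappa_0+\kappa_1$ are positive. By symmetry we may therefore assume $\kappa_0+\theta_1<0$. Choose $W\subset S_1$ of size $s=\lceil n^\eta\rceil$ with $M_i\le(\theta_1+\epsilon)\log n$ on $W$. Take $N=n/2$, and restrict to the balanced $x$ for which $u$ equals $z$ on $S_0$ and the indicator of $W$ on $S_1$. Apply Lemma 3 to the graph on $S_0$. By (3),
$$\mathcal L\Phi\le\rho\sum_{i\in S_0}g_i+\sum_{i\in W}M_i+\tau_n\big(\epsilon sd+o(s)+2\rho sd\big)\le\big(\kappa_0+\theta_1+O(\epsilon)\big)s\log n .$$

In both cases $\mathcal L\Phi\le-1$ and $\max|\Phi|\le n^2$. The law of the instance is invariant under renaming the nodes. A uniform renaming can be generated as a uniform permutation of the $N$ coordinates of $z$, followed by an independent uniform renaming. Condition on the latter and absorb it into the slack functions. Lemma 2 then gives
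$$\Pr(\text{tight})\le o(1)+2n^3(R+1)r^{-\eta D/16}.$$
This is $o(1)$ for $R\le r^{\eta D/32}=n^{\Omega(D)}$. The two values of $D$ in Lemma 3 give the stated sizes. □

### B. Proof of Lemma 2

Fixing a pattern on at most $D$ coordinates leaves a slice with $N'$ coordinates and weight $s'$. We use the following standard facts about it [25]. Let $\mathcal H_k$ be the span of the products $\prod_{l=1}^k(z_{i_l}-z_{j_l})$ over $2k$ distinct indices.

- The functions of degree at most $D$ form the orthogonal direct sum of $\mathcal H_0,\dots,\mathcal H_D$.
- Each $\mathcal H_k$ is an irreducible representation of the symmetric group, of dimension $\binom{N'}k-\binom{N'}{k-1}\ge(N/4r)^k$.
- For $f,f'\in\mathcal H_k$ we have $\mathbb E[ff']=\sigma_k\langle f,f'\rangle$. The inner product is that of the coefficient vectors, and $\sigma_k=(s')_k(N'-s')_k/(N')_{2k}\ge(\rho/3)^k$, in falling factorials.

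Elements of $\mathcal H_k$ are unchanged when all variables are shifted by the same constant. Let $\Pi_k$ be the orthogonal projection of coefficient vectors onto $\mathcal H_k$. Irreducibility gives $\mathbb E_\pi\langle\pi f,f'\rangle^2=\|f\|_2^2\|f'\|_2^2/\dim\mathcal H_k$. By Cauchy–Schwarz, for any weights $w(\pi)$,
$$\big\|\mathbb E_\pi[w(\pi)\,\pi f]\big\|_{L^2}^2\le\mathbb E[w^2]\,(4r/N)^k\|f\|_{L^2}^2\qquad(f\in\mathcal H_k).\tag{5}$$
We also use Bonami's inequality [26]: a multilinear polynomial of degree $k$ in independent uniform signs has $L^{2D}$ norm at most $(2D)^{k/2}$ times its $L^2$ norm.

*Step 1: reduction.* Let $\mu$ be the function of degree at most $D$ with $\mathbb E[\mu f]=\mathcal Lf$ for all $f$ of degree at most $D$. Write $t_-=\max(-t,0)$. We prove that every set $\mathcal A$ of permutations satisfies
$$\mathbb E_z\big(\mathbb E_\pi[1_{\mathcal A}(\pi)\,\pi\mu]\big)_-\le\delta:=2Nr^{-\eta D/16}.\tag{6}$$
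By convexity, (6) extends to weights in $[0,1]$.

Suppose $\pi\Psi=\sum_{l\le R}w_l(\pi)f_l$ for $\pi\in\mathcal P$, where $w_l,f_l\ge0$ and $\max f_l=1$. Then $w_l\le\max|\Psi|$. Multiplying by $1_{\mathcal P}(\pi)\,\pi\mu$ and averaging gives $\Pr(\mathcal P)\,\mathcal L\Psi\ge-R\delta\max|\Psi|$, which proves the lemma.

*Step 2: conditional components.* Fix a pattern $\omega$ on $I$ and $k\le D-|I|$. Let $m$ be the vector with entries
$$m_T=\mathcal L\Big(1_\omega\prod_{i\in T}(z_i-\rho)\Big)\Big/\mathcal L(1_\omega)\qquad(T\subseteq I^c,\ |T|=k),$$
with $m=0$ if the denominator vanishes. Positivity on patterns gives $\|m\|_\infty\le1$, so
$$\|m\|_2^2\le\|m\|_1\le(r\sqrt s)^k .$$
Testing against $\mathcal H_k$ shows that the restriction of $\mu$ to $z_I=\omega$ has $k$th component
$$\frac{\mathcal L(1_\omega)}{\Pr(z_I=\omega)}\,\sigma_k^{-1}\Pi_km.\tag{7}$$
Taking $I=\emptyset$, the $k$th component of $\mu$ has squared $L^2$ norm at most $(3rN/\sqrt s)^k$.

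*Step 3: decomposition.* Let $j=\eta D/8$. Repeat the following while the remaining part $\mathcal A'$ of $\mathcal A$ has probability above $r^{-j}$. Choose a largest $I$, with prescribed values of $\pi$ on $I$, such that $\mathcal A'$ has density at least $r^{|I|}\Pr(\mathcal A')$ in the resulting coset. Remove the part $\mathcal A_*$ of $\mathcal A'$ in this coset.

By (5), the final remainder contributes at most $(r^{-j}\sum_k(12r^2/\sqrt s)^k)^{1/2}\le\sqrt{2r^{-j}}$ to (6).

Each piece $\mathcal A_*$ has $|I|\le j$ and density at least $r^{-j}$ in its coset. After renaming the coordinates of $z$, the coset is the group fixing $I$ pointwise. Write $\mathbb E_*$ and $\Pr_*$ for the uniform law on the piece. Maximality of $I$ gives, for $k$-sets $T,T'\subseteq I^c$ with $k\le D$,
$$\Pr\nolimits_*(\pi(T)=T')\le r^k\Big/\binom{N'}k\le(2r^2/N)^k.\tag{8}$$

It remains to bound the negative part of $\mathbb E_*\pi\mu$. Decompose it on each slice $z_I=\omega$. By (5), averaged over $\omega$, the components with $k>D-|I|$ have total squared $L^2$ norm at most
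$$r^j(4r/N)^{D-j}\cdot2(3rN/\sqrt s)^D\le2N^j(12r^2/\sqrt s)^D\le2s^{-D/4}.\tag{9}$$
By (7), the other components sum to
$$\frac{\mathcal L(1_\omega)}{\Pr(z_I=\omega)}\Big(1+\sum_{k=1}^{D-|I|}h_k\Big),\tag{10}$$
where $h_k\in\mathcal H_k$ has coefficient vector $\beta=\sigma_k^{-1}\mathbb E_*\pi\Pi_km$.

*Step 4: coefficient bounds.* Choose a uniform matching $\mathsf M$ of $\lfloor N'/2\rfloor$ pairs of free coordinates. For a set $S$ of $k$ of its pairs, let $v_S=\prod_{(i,i')\in S}(z_i-z_{i'})$. These vectors have disjoint supports, each consisting of $2^k$ entries $\pm1$. The projection onto their span is
$$P_{\mathsf M}m=\sum_S2^{-k}\langle m,v_S\rangle v_S,$$
and it does not increase the $\ell_1$ norm. By irreducibility, $\mathbb EP_{\mathsf M}$ is a multiple of $\Pi_k$. Comparing traces shows that the multiple is at least $3^{-k}$. Hence $\|\Pi_km\|_1\le3^k\|m\|_1$, and (8) gives
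$$\|\beta\|_\infty\le(3/\rho)^k(2r^2/N)^k(3r\sqrt s)^k\le(r^4/\sqrt s)^k.\tag{11}$$

Now let $\pi$ be uniform on the whole coset. It remains uniform if we first swap each pair of $\mathsf M$ independently with probability $1/2$. In the signs of these swaps, $\langle\pi P_{\mathsf M}m,\beta\rangle$ is a polynomial of degree $k$. Its squared coefficients sum to at most $2^k\|m\|_2^2\|\beta\|_\infty^2$. Bonami's inequality, followed by averaging over $\mathsf M$, yields
$$\|\langle\pi\Pi_km,\beta\rangle\|_{L^{2D}}\le3^k(4D)^{k/2}\|m\|_2\|\beta\|_\infty\le(6r^5s^{-1/4})^k .$$
We have $\sigma_k\|\beta\|_2^2=\mathbb E_*\langle\pi\Pi_km,\beta\rangle$. By Hölder's inequality, passing to $\mathbb E_*$ costs a factor at most $r^{j/(2D)}\le r$. Therefore
$$(3\rho)^k\|\beta\|_2^2\le(54r^6s^{-1/4})^k\le s^{-k/5}.\tag{12}$$

*Step 5: moments.* Let the free $z_i$ be independent Bernoulli$(s'/N')$, and let $z'$ be an independent copy. Shift invariance gives $h_k(z)=\mathbb E_{z'}\sum_T\beta_T\prod_{i\in T}(z_i-z_i')$. The variables $\zeta_i=|z_i-z_i'|$ are Bernoulli with mean at most $3\rho$. Jensen's and Bonami's inequalities give
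$$\mathbb Eh_k^{2D}\le(2D)^{kD}\,\mathbb E\Big(\sum_T\beta_T^2\prod_{i\in T}\zeta_i\Big)^D .$$
Expand the last power one factor at a time. The new set $T$ meets the union of the earlier sets in one of at most $(kD+1)^k\le(2r^2)^k$ sets $J$. If $|J|=i$, then by (11) and (12) its contribution is at most
$$(3\rho)^{k-i}\sum_{T\supseteq J}\beta_T^2\le\min\{N^is^{-k/5},\ (3r^8)^ks^{-i}\}\le(3r^{-12})^k .$$
The last inequality uses the first term when $i\le\eta k/10$ and the second otherwise. Thus $\|h_k\|_{L^{2D}}^2\le(12r^{-9})^k\le r^{-8k}$, and so $\mathbb E(\sum_kh_k)^{2D}\le r^{-7D}$.

The slice has probability at least $1/(N+1)$ under this product law. Also $(1+t)_-\le t^{2D}$ and $\sum_\omega\mathcal L(1_\omega)=1$. So the negative part of (10) has mean at most $(N+1)r^{-7D}$ on $\mathcal Z$. Adding the square root of (9), averaging over the pieces and adding the remainder proves (6). □

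### C. Proof of Lemma 3

We first construct consistent laws of $(z_i)_{i\in S}$ for all $|S|\le D$, ignoring the constraint $\sum_iz_i=s$. They will have three properties: each $z_i$ has mean $\rho$, sets at distance greater than $L$ are independent, and $\Pr(z_i\ne z_j)\le\epsilon\rho$ on edges.

*Step 1: arbitrary density.* Let $D=\lfloor\epsilon L/4\rfloor$. For nonempty $T$, let $\operatorname{st}(T)$ be the least number of edges in a connected subgraph containing $T$, or $\infty$ if there is none. With $\binom tk=0$ for all $t<k$, put
$$f(T)=\binom{L-\operatorname{st}(T)}D\Big/\binom LD,\qquad\nu_S(T)=\sum_{T\subseteq T'\subseteq S}(-1)^{|T'\setminus T|}f(T').$$

We claim that $\nu_S(T)\ge0$. Fix $o\in T$. Only sets $T'$ in the ball of radius $L$ about $o$ contribute, and this ball is a tree. There we may replace $\operatorname{st}(T')$ by the size of the union of the paths from $o$ to $T'$. So it suffices to show, for finite sets $E_0,\dots,E_j$ and $k\ge j$, that
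$$\sum_{J\subseteq[j]}(-1)^{|J|}\binom{L-|E_0\cup\bigcup_{i\in J}E_i|}k\ge0 .$$
This is clear for $j=0$. Otherwise pair $J$ with $J\cup\{j\}$, and add the elements $e$ of $E_j\setminus E_0$ one at a time. By Pascal's rule, each $e$ contributes a sum of the same form with $k-1$ in place of $k$. In that sum, $E_0$ is enlarged by $e$ and its predecessors, and only the sets $E_i\not\ni e$ with $1\le i<j$ remain. Induction proves the claim.

Let $\lambda=-\log(1-\rho)\le2\rho$. Select each nonempty $T\subseteq S$ independently with probability $1-e^{-\lambda\nu_S(T)}$, and let $z$ indicate the union of the selected sets. Inclusion–exclusion gives
$$\Pr(z_T=0)=\exp\Big(\lambda\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|}f(T')\Big).$$
This does not depend on $S$, equals $1-\rho$ on singletons, and factors over sets at distance greater than $L$. On an edge, $\Pr(z_i\ne z_j)\le2\lambda D/L\le\epsilon\rho$.

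*Step 2: density one half.* Fix $\alpha<1$ close to 1, and let $D=\lfloor\alpha^{-L/10}\rfloor$. Let $z_S$ indicate the positive coordinates of a centered Gaussian vector with covariance
$$\Sigma_{ij}=\alpha^{\operatorname{dist}(i,j)}1[\operatorname{dist}(i,j)\le L]+(1-\alpha)1[i=j].$$
The three properties follow once we know that $\Sigma_S$ is positive semidefinite.

Let $H$ consist of $S$ and all paths of length at most $L$ between its points. It has at most $D^2L\le\alpha^{-L/4}$ nodes. Let $A_k$ count nonbacktracking walks of length $k$ in $H$. For $k\le L$, such walks from one node have distinct endpoints. Hence, for all $k$, the row sums of $A_k$ are at most $|H|^{\lceil k/L\rceil}\le\alpha^{-(k+L)/4}$.

For $0\le t\le\alpha$, the usual recurrence for these walks gives
$$\Big(\sum_{k\ge0}t^kA_k\Big)\big(I-tA_1+t^2(\operatorname{Deg}_H-I)\big)=(1-t^2)I .$$
The series is symmetric and invertible throughout this interval, and equals $I$ at $t=0$. It is therefore positive definite at $t=\alpha$. Its terms with $k>L$ have total norm $O(\alpha^{L/2})\le1-\alpha$. Removing them, adding $(1-\alpha)I$ and restricting to $S$ gives $\Sigma_S$, as required.

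*Step 3: conditional moments.* Let $\tilde{\mathbb E}$ denote expectation under either family of laws. Put $\Delta=(d+1)^L$ and $\Gamma=3D\Delta\sqrt s$. The choice of $L$ ensures $12\Gamma\le r\sqrt s$. For $|I|+k\le D$ we claim
$$\sum_{i_1,\dots,i_k}\Big|\tilde{\mathbb E}\Big[1_\omega\prod_{l=1}^k(z_{i_l}-\rho)\Big]\Big|\le\Gamma^k\,\tilde{\mathbb E}1_\omega.\tag{13}$$

Join two positions when their nodes are within distance $L$. Call a component free if it is farther than $L$ from $I$. A free component with one position makes the term zero. Every other free component contributes an independent factor of absolute mean at most $2\rho$.

At most $\binom ktN^t(D\Delta)^k$ tuples have $t$ free components. Indeed, choose a root and its node in each free component, then give each other position a parent, among the positions or in $I$, and a node near that parent. Finally, $\sum_{t\le k/2}\binom kt(2s)^t(D\Delta)^k\le\Gamma^k$, which proves (13).

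*Step 4: exact cardinality.* Reserve a set $B$ of $\lceil N/\log N\rceil$ nodes, and let $\xi=\sum_{i\notin B}(z_i-\rho)$. On $\mathcal Z$, the set $B$ contains $Z=\rho|B|-\xi$ ones. To define $\mathcal L$, average a function over the placements of these ones and then apply $\tilde{\mathbb E}$ to the coordinates outside $B$.

A monomial of degree $j$ in $B$ averages to $(Z)_j/(|B|)_j$, so averaging does not increase degree. The resulting multilinear polynomial is unique. Indeed, its values are prescribed on the layers $s-D,\dots,s$, and the coefficient of a maximal monomial is an alternating sum over a subcube within those layers. Thus $\mathcal L$ is well defined.

Clearly $\mathcal Lz_i=\rho$ for all $i$. To verify (4), give polynomials in $\xi$ the submultiplicative norm $\|\sum_lc_l\xi^l\|_*=\sum_l|c_l|\Gamma^l$. Split $\omega$ into a pattern $\omega'$ outside $B$ and a pattern in $B$ with $k_1$ ones and $k_0$ zeros. The indicator of the latter averages to
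$$(Z)_{k_1}(|B|-Z)_{k_0}/(|B|)_{k_0+k_1}=wP(\xi),\qquad w>0,\quad P(0)=1 .$$
Here $\|P-1\|_*\le(1+2\Gamma\log N/s)^D-1\le1/2$. By (13), $\mathcal L(1_\omega)\ge\frac w2\tilde{\mathbb E}1_{\omega'}\ge0$.

Terms of (4) with the same $T\setminus B$ are equal. We may therefore sum them inside the absolute value. This produces the elementary symmetric polynomial $e_j$ of $(z_i-\rho)_{i\in B\setminus I}$, where $j=|T\cap B|$. Given the pattern, the power sums of these variables are
$$t_l=(Z-k_1)(1-\rho)^l+(|B|-Z-k_0)(-\rho)^l .$$
We have $\|t_1\|_*\le\Gamma+D$, and $\|t_l\|_*\le\Gamma+2s$ for $l\ge2$. Thus $\|t_l\|_*\le(2\Gamma)^l$. Newton's identity $je_j=\sum_{l=1}^j(-1)^{l-1}e_{j-l}t_l$ shows that $e_j$ has degree at most $j$ in $\xi$ and $\|e_j\|_*\le(2\Gamma)^j$. By (13), for $k\ge1$ the left side of (4) is at most
$$\frac{3w}2\,\tilde{\mathbb E}1_{\omega'}\sum_{j=0}^k\Gamma^{k-j}(2\Gamma)^j\le(12\Gamma)^k\mathcal L(1_\omega).$$
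So $\mathcal L$ is diffuse.

In the required sum over edges, those outside $B$ contribute at most $\epsilon sd/2$. Those meeting $B$ contribute at most $2\rho d|B|=o(sd)$. □

## IV. LP Relaxations

Let $\mathcal G$ be a finite set of nonnegative functions on $\mathcal B$ that includes the indicators of all patterns on at most two coordinates. Consider the linear functionals $\mathcal L$ on its span with $\mathcal L1=1$ and $\mathcal Lf\ge0$ for $f\in\mathcal G$. With $v_i=\mathcal Lx_i$ and $V_{ij}=\mathcal L(x_ix_j)$, they form an LP relaxation of size $|\mathcal G|$. Writing $\bar u_i=\mathcal Lu_i$, we have
$$0\le\mathcal L(u_iu_j)\le\min(\bar u_i,\bar u_j).\tag{14}$$
If $\mathcal L\Phi\ge\mathcal L|u|$ for every feasible $\mathcal L$, then every optimum has $\bar u=0$, and hence $(v,V)=(Y,YY^T)$. The next theorem therefore completes the proof of Theorem 1.

**Theorem 2.** *In each case of Theorem 1 there is a data-independent $\mathcal G$, within the stated upper bound on size, such that with probability $1-o(1)$ every feasible $\mathcal L$ satisfies $\mathcal L\Phi\ge\mathcal L|u|$.*

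Throughout the proof, we assume the conclusions of Lemma 1 for a small constant $\epsilon$.

### A. Proof in Case (i)

Use only the patterns on at most two coordinates. For $U\subseteq S_c$ spanning $e(U)$ edges, let $\psi(U)=\sum_{i\in U}M_i-2\tau_ne(U)$. Lemma 1(a) gives
$$2e(U)\le p|U|^2+C\sqrt{\log n}\,|U| .$$
If $|U|\le n/\log n$, Lemma 1(b) gives $\psi(U)\ge(\theta_c-2\epsilon)|U|\log n$. Otherwise almost all nodes of $U$ are typical and $p|U|\le\frac a2\log n$, so $\psi(U)\ge(\kappa_c-2\epsilon)|U|\log n$. By (2), (14) and balance,
$$\mathcal L\Phi\ge\sum_c\int_0^1\psi(\{i\in S_c:\bar u_i>t\})\,dt\ge\tfrac12(\chi-4\epsilon)\log n\cdot\mathcal L|u| .\qquad\square$$

### B. Proof in Case (ii)

We build one certificate for small $|u|$, one for large $|u|$, and a switch between them. Take $4\epsilon\le\min\{\theta_0,\theta_1,(\kappa_0+\kappa_1)/2\}$, and set
$$k=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad J=\lceil2\tau Ck/\epsilon\rceil,\qquad K=3^J,\qquad h=\lceil\log_2n\rceil .$$
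Let $Q$ be a prime in $[hK^2,2hK^2]$. Index the nodes by $h$-bit integers, where $i_t$ is the bit of $i$ of weight $2^{t-1}$. Pad with dummy coordinates $x_i=Y_i=1$.

*Step 1: the LP.* Let $w=\lceil16^{1/\eta}\rceil$. Choose maps $f_1,\dots,f_K:[h]\to[w]$ that pairwise agree in at most $\eta h/2$ places. A greedy choice works, since each map excludes a fraction at most $2^hw^{-\eta h/2}\le1/n$ of all maps.

For a seed $\sigma\in\{0,1\}^{h\times w}$, let $j_l$ be the index with bits $(\sigma_{t,f_l(t)})_{t\le h}$, and let $T_l'=\{j_1,\dots,j_l\}$. Let $T_l$ consist of all values taken by $j_1,\dots,j_{l-1}$ as the $h$ seed bits read by $j_l$ vary. Then $T_l\supseteq T_{l-1}'$. For a uniform seed, $j_l$ is uniform and independent of $T_l$, and
$$\Pr(i\in T_l)\le Kn^{\eta/2-1}\quad\text{for every }i.\tag{15}$$

For a set $T$ of indices and $\alpha\in\mathbb F_Q^h$, define the hash
$$H_{T,\alpha}(x)=\sum_{i\in T}x_i\prod_{t:\,i_t=1}\alpha_t\in\mathbb F_Q .$$
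Allow every $\alpha$, and every $T$ obtained by intersecting an interval with a set $T_l$ or $T_l'$ of some seed. Let $\mathcal G$ consist of the indicators of events that prescribe at most $J+1$ coordinates and at most three allowed hashes. Then
$$|\mathcal G|\le n^{O(J)}Q^{O(h)}=n^{O(\log n/\log\log n)} .$$

Write $f\preceq f'$ if $f'-f$ is a nonnegative combination of members of $\mathcal G$. The coefficients may depend on the instance. Every nonnegative function of $J+1$ coordinates and three allowed hashes is such a combination. All products below stay within these limits.

*Step 2: small sets.* Start a walk at a node with $u_i=1$ and run it for $J$ steps. At each step, propose each neighbor with probability $1/d$, and otherwise propose nothing. Move only if the proposed node $j$ has $u_j=1$. The transition matrix is symmetric, so the expected number of moves, summed over starting nodes, is $Ju^TAu/d$.

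A history records the start, the proposals and which were accepted. Its probability is a constant weight times the indicator of a pattern on at most $J+1$ coordinates. In each history, the number of moves is at most $k+J\cdot1[\text{at least }k\text{ moves}]$.

To bound the second term, cut histories at the $k$th move. The indicator of a cut history from $i$ to $j$ is $\preceq u_iu_j$. Such histories have total weight at most $\binom Jk((A/d)^k)_{ij}$: choose the times and nodes of the moves, and note that each other step has total weight at most 1. Therefore
$$u^TAu\preceq\frac{dk}J|u|+d\,2^J\,u^T(A/d)^ku .$$

With $\Xi=A-\bar A$, we have $A^k=\Xi^k+\sum_{l<k}\Xi^l\bar AA^{k-1-l}$. By Lemma 1(a), every entry of $(A/d)^k$ is at most $(\log n)^{-k/2}+kp/d=O(k/n)$. Since $M_i\ge3\epsilon\log n$ and $k2^J=o(K)$, equation (2) gives
$$\Phi/\log n\succeq2\epsilon|u|-o(K/n)\,|u|^2.\tag{16}$$

*Step 3: large sets.* By (3), $\Phi\succeq\sum_ig_iu_i$. Use balance, Lemma 1(c), and $u_i\preceq1$ at the atypical nodes. This gives
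$$\Phi/\log n\succeq2\epsilon|u|-O(n^{1-\eta}).\tag{17}$$

*Step 4: equality tests.* For $T$ equal to some $T_l$ or $T_l'$, let $e_T(x)=\Pr_\alpha[H_{T,\alpha}(x)=H_{T,\alpha}(Y)]$. Then $0\preceq e_T\preceq1$. We claim
$$1-e_T\preceq\sum_{i\in T}u_i,\qquad\qquad u_ie_T\preceq h/Q\quad(i\in T).\tag{18}$$

For the first inequality, fix $\alpha$ and add the elements of $T$ in increasing order. Adding $i$ lowers the indicator that the two hashes agree by at most $u_i$. This statement involves one coordinate and two hashes. Sum over $i$ and average over $\alpha$.

For the second, we follow the proof of the Schwartz–Zippel lemma. In the multilinear polynomial $H_{T,\alpha}(x)-H_{T,\alpha}(Y)$, let $\Delta_t(\alpha_1,\dots,\alpha_t)$ be the coefficient of $\prod_{t'>t}\alpha_{t'}^{i_{t'}}$. Then $\Delta_0=x_i-Y_i$, and $\Delta_h$ is the whole polynomial. Also $\Delta_t$ is affine in $\alpha_t$, with $\Delta_{t-1}$ as one of its two coefficients. Hence
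$$\Pr\nolimits_{\alpha_t}[\Delta_t=0]\le1[\Delta_{t-1}=0]+1/Q .$$
For fixed $\alpha_1,\dots,\alpha_{t-1}$, both sides depend on $x$ only through two allowed hashes. These are taken over dyadic intervals, at the point $(\alpha_1,\dots,\alpha_{t-1},1,\dots,1)$. Averaging and summing over $t$ gives $e_T\preceq1-u_i+h/Q$. Multiplying by $u_i$ proves (18).

*Step 5: the switch.* Define $\varphi=\frac1K\sum_l\mathbb E_\sigma e_{T_l}$. Then $0\preceq\varphi\preceq1$, and (15) and (18) give
$$1-\varphi\preceq Kn^{\eta/2-1}|u|.\tag{19}$$

Fix a seed, and write $t_l=e_{T_l'}$ and $t_0=1$. The multilinear inequality
$$u_{j_l}e_{T_l}\le t_{l-1}-t_l+u_{j_l}t_l+(1-t_{l-1})(e_{T_l}+t_l)$$
holds whenever its four arguments lie in $\{0,1\}$. The difference of its sides is therefore a nonnegative combination of products of the arguments and their complements. So it also holds with $\preceq$.

By (18), the last two terms together are $\preceq(2l-1)h/Q$. Summing over $l$ gives $\sum_lu_{j_l}e_{T_l}\preceq1+K^2h/Q\le2$. Now average over the seed. Since $j_l$ is uniform and independent of $T_l$, we obtain $K2^{-h}\varphi|u|\preceq2$, and so
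$$\varphi|u|\preceq4n/K.\tag{20}$$

Multiply (16) by $\varphi$ and (17) by $1-\varphi$, and add. Using (19), (20) and $K=n^{o(1)}$,
$$\Phi/\log n\succeq\big(2\epsilon-o(1)-O(Kn^{-\eta/2})\big)|u|\succeq\epsilon|u| .\qquad\square$$

### C. Proof in Case (iii)

Take $1/\epsilon$ to be an integer. Let $k$ be the least power of two above $3\log n/\log\log n$, and let $K=\epsilon^{-k}$. Add to the pair patterns all squares of integer affine forms in $x$ whose coefficients have $\ell_1$ norm at most $4K$. The size is $n^{O(K)}=\exp(n^{O(1/\log\log n)})$.

Let $B_{ij}=Y_iY_j(A-\bar A)_{ij}/d$ and $\phi_t=\mathcal L(u^TB^tu)$, so that $\phi_0=\mathcal L|u|$. Fix $i$ and $t\le k/2$. Draw $K$ independent forms $W_l$, each equal to $\operatorname{sign}((B^t)_{ij})u_j$ with probability $|(B^t)_{ij}|$, and to zero with the remaining probability. The LP enforces $\mathcal L(\epsilon^tu_i-\frac1K\sum_lW_l)^2\ge0$. Taking expectations and summing over $i$ gives
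$$(1-1/K)\phi_{2t}\ge2\epsilon^t\phi_t-(\epsilon^{2t}+1/K)\phi_0 .$$
So $\phi_t>2\epsilon^t\phi_0$ implies $\phi_{2t}>2\epsilon^{2t}\phi_0$. However, (14) gives $\phi_k\le n\|B\|^k\phi_0\le n^{-1/2}\phi_0$, while $\epsilon^k=n^{-o(1)}$. Hence $\phi_1\le2\epsilon\phi_0$.

On $\mathcal B$ we have $\sum_{i,j}\bar A_{ij}Y_iY_ju_iu_j=\frac{p-q}2|u|^2-p|u|$. Also, by (14),
$$\mathcal L|u|^2\le n\sum_{i\text{ typical}}\bar u_i+n^{1-\eta}\mathcal L|u| .$$
Substitute these bounds into (2). In the resulting lower bound for $\mathcal L\Phi/\log n$, a typical $i\in S_c$ has coefficient at least $\gamma D_{\rm KL}(P_c\|P_{1-c})-O(\epsilon)$ on $\bar u_i$. An atypical one has coefficient at least $\theta_c-O(\epsilon)$. Both are positive for small $\epsilon$. □

## V. Numerical Example

All three phases can occur for one graph model as the number of samples grows. Take $a=16$, $b=9$, $P_0=\mathrm{Bern}(0.01)$ and $P_1=\mathrm{Bern}(0.5)$. Then $I_+\ge-\Lambda_0(1/2)\ge0.5+0.255\gamma$, so the SDP of [1] succeeds for every $\gamma\ge2$. Evaluating the formulas of Section II gives the following.

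| $\gamma$ | $\kappa_0$ | $\kappa_1$ | Deciding condition | Smallest LP size |
|---|---|---|---|---|
| 2 | $-1.31$ | $0.64$ | $\kappa_0+\kappa_1<0$ | $\exp(n^{\Theta(1/\log\log n)})$ |
| 2.5 | $-1.00$ | $1.45$ | $\theta_1\approx0.40<-\kappa_0$ | $n^{\Theta(\log n/\log\log n)}$ |
| 5 | $0.60$ | $5.48$ | $\chi>0$ | $O(n^2)$ |

For the pair $\mathrm{Bern}(0.2)$, $\mathrm{Bern}(0.8)$ simulated in [1], the two divergences are equal. Within $I_+>1$, the only transition is then at $1.2\,\gamma\log4=b\log(a/b)$.

## VI. Conclusion

For relaxations in the sense of Definition 1, polynomially many linear inequalities can replace the semidefinite constraint of [1] when $\chi>0$, and cannot when $\chi<0$. Quasi-polynomially many suffice when $\kappa_0+\kappa_1>0$, and do not when $\kappa_0+\kappa_1<0$. We have not determined the optimal size on the two boundaries, or the constants in the exponents. The lower bounds do not cover rounding of fractional optima or constraints chosen after seeing the data.

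## References

[1] J. Sima, F. Zhao, and S.-L. Huang, "Exact recovery in the balanced stochastic block model with side information," *IEEE ITW*, 2021.

[2] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, 2016.

[3] E. Mossel, J. Neeman, and A. Sly, "Consistency thresholds for the planted bisection model," *Electron. J. Probab.*, 2016.

[4] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming," *IEEE Trans. Inf. Theory*, 2016.

[5] A. R. Asadi, E. Abbe, and S. Verdú, "Compressing data on graphs with clusters," *IEEE ISIT*, 2017.

[6] H. Saad and A. Nosratinia, "Community detection with side information: Exact recovery under the stochastic block model," *IEEE J. Sel. Topics Signal Process.*, 2018.

[7] J. Gaudio and N. Joshi, "Exact community recovery under side information: Optimality of spectral algorithms," *ICLR*, 2025.

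[8] A. R. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh, "Exact recovery in the data block model," arXiv:2602.05852.

[9] A. Del Pia, A. Khajavirad, and D. Kunisky, "Linear programming and community detection," arXiv:2006.03213.

[10] M. Charikar, K. Makarychev, and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," *STOC*, 2009.

[11] R. O'Donnell and T. Schramm, "Sherali–Adams strikes back," *CCC*, 2019.

[12] S. B. Hopkins, T. Schramm, and L. Trevisan, "Subexponential LPs approximate Max-Cut," *FOCS*, 2020.

[13] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, 1991.

[14] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations," *J. ACM*, 2016.

[15] P. K. Kothari, R. Meka, and P. Raghavendra, "Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs," *STOC*, 2017.

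[16] J. Brown-Cohen and P. Raghavendra, "Extended formulation lower bounds for refuting random CSPs," *SODA*, 2020.

[17] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Comput.*, 2016.

[18] A. Kupavskii and D. Zakharov, "Spread approximations for forbidden intersections problems," *Adv. Math.*, 2024.

[19] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan, "Detecting high log-densities: An $O(n^{1/4})$ approximation for densest $k$-subgraph," *STOC*, 2010.

[20] E. Kushilevitz, R. Ostrovsky, and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, 2000.

[21] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, 1994.

[22] V. Kaibel, K. Pashkovich, and D. O. Theis, "Symmetry matters for sizes of extended formulations," *SIAM J. Discrete Math.*, 2012.

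[23] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, 2015.

[24] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[25] Y. Filmus and E. Mossel, "Harmonicity and invariance on slices of the Boolean cube," *Probab. Theory Related Fields*, 2019.

[26] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
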